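# RESOLVENTS OF MONOTONE BIFUNCTIONS WITHOUT LOWER SEMICONTINUITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets $C$ of a Hilbert space on which monotone bifunctions have resolvents when they are convex, but not lower semicontinuous, in the second variable. The answer depends on the Banach space $E$ generated by $C-C$. Hemicontinuity in the first variable suffices if and only if $E$ is finite-dimensional. Hemicontinuity in the sense of Blum and Oettli, together with Borel measurability in the second variable, suffices if and only if $E$ is reflexive and $C$ has nonempty intrinsic core. Hemicontinuity that is uniform over bounded sets of directions suffices, with no measurability, if and only if $E$ is reflexive.

*Mathematics Subject Classification:* 47H05, 47J20, 46B10.
*Keywords:* equilibrium problem, resolvent, hemicontinuity, reflexivity, intrinsic core.

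## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:C\times C\to\mathbb R$ satisfies:

- (B1) $F(x,x)=0$ for $x\in C$;
- (B2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;
- (B3) $F(x,\cdot)$ is convex for $x\in C$.

We write $EP(F)$ for the set of $z\in C$ with $F(z,\cdot)\ge0$ on $C$. Given a continuous monotone operator $A:C\to H$ and $r>0$, put
$$T_r^F(x)=\Big\{z\in C: F(z,y)+\langle Az,y-z\rangle+\tfrac1r\langle y-z,z-x\rangle\ge0\ \ \forall y\in C\Big\}.\tag{1.1}$$
We say that $F$ *has resolvents* if $T_r^F(x)\neq\emptyset$ for all such $A,r$ and all $x\in H$.

By the work of Blum and Oettli [2] in 1994 and Combettes and Hirstoaga [4] in 2005, $F$ has resolvents under two further conditions:

- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) $F(x,\cdot)$ is lower semicontinuous for $x\in C$.

Later, Hadjisavvas and Khatibzadeh [8], Iusem [9], and Boţ and Grad [3] obtained maximal monotonicity theorems of this kind in Banach spaces. The need for a topological assumption on $F(x,\cdot)$ is raised in [3, Remark 2]. For bifunctions on the whole space, [3, Theorem 14] replaces (A4) by subdifferentiability of $F(x,\cdot)$ at $x$. Cotrina and García [5] avoid (A4) by placing hypotheses on regularizations of $F$.

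In 2017, Wang, Liu and An [14] based an algorithm for generalized split equilibrium problems on the assertion that (B1)–(B3) alone give resolvents on bounded sets. Their Remark 2.3 states that lower semicontinuity plays no part in the proof. Some hemicontinuity is certainly needed (Remark 2.5 below), but their remark suggests a question:

*On which sets $C$ can lower semicontinuity really be omitted?*

We consider the following conditions.

- (H1) $\limsup_{t\downarrow0}F(ty+(1-t)x,y)\le F(x,y)$ for $x,y\in C$.
- (H2) $\limsup_{t\downarrow0}\sup_{z\in S}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y\in C$ and bounded $S\subset C$.
- (M) Each $F(x,\cdot)$ is majorized by a real-valued Borel function.
- (D) $\liminf_{t\downarrow0}F(x,ty+(1-t)x)\ge0$ for $x,y\in C$.

Condition (H1) is the hemicontinuity used in [2], and (H2)$\Rightarrow$(A3)$\Rightarrow$(H1). Condition (M) holds if each $F(x,\cdot)$ is Borel or bounded above. Both (M) and (D) follow from (A4).

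Let $E=\operatorname{span}(C-C)$ carry the complete norm defined in Section 2, and let $\operatorname{icr}C$ be the intrinsic core of $C$. Theorem 3.6 gives the following classification.

| Hypotheses besides (B1)–(B3) | Every such $F$ has resolvents if and only if |
|---|---|
| (H1) | $\dim E<\infty$ |
| (H1), (M) | $E$ is reflexive and $\operatorname{icr}C\ne\emptyset$ |
| (H1), (M), (D) | $E$ is reflexive |
| (H2) | $E$ is reflexive |

The last row is the hardest, since nothing beyond convexity is assumed in the second variable and $C$ need not have a core point. To our knowledge, this dependence on $C$ has not been determined before. One intermediate case, involving (A3), is left open in Remark 3.10.

## 2. Preliminaries

After a translation we assume $0\in C$, and $0\in\operatorname{icr}C$ whenever the latter set is nonempty. Put $C_R=\{x\in C:\|x\|\le R\}$ and $K=C_1$. Then $C_R\subset RK$ for $R\ge1$, so $K-K$ spans $E$.

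The set $K-K$ is convex, symmetric and weakly compact in $H$. It is therefore the closed unit ball of a complete norm $|\cdot|$ on $E$, and $E$ embeds continuously in $H$. By the closed graph theorem, another choice of origin gives an equivalent norm. The set $C$ is closed in $E$, and its $H$-bounded subsets are bounded in $E$. Each $C_R$ with $R\ge1$ generates the same Banach space as $C$.

**Definition 2.1.** For $x,y\in C$, write $y\preceq x$ if $x+\varepsilon(x-y)\in C$ for some $\varepsilon>0$. The *intrinsic core* $\operatorname{icr}C$ consists of the $x$ such that $y\preceq x$ for all $y\in C$.

Equivalently, $y\preceq x$ means that $x\in\lambda y+(1-\lambda)C$ for some $\lambda\in(0,1)$. Thus $\preceq$ is reflexive and transitive. If $m=(1-t)y+ty'$ with $0<t<1$, then
$$y,y'\preceq m,\qquad\text{and}\qquad m\preceq x\iff (y\preceq x\text{ and }y'\preceq x).\tag{2.1}$$
The classes of the associated equivalence relation $\sim$ are the *parts* of $C$ (see [1]). We write $y\prec x$ if $y\preceq x$ and $y\not\sim x$.

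**Lemma 2.2.**

1. (Fan [6]) Let $N(y)$, $y\in C$, be weakly compact subsets of a Banach space containing $C$. If $\operatorname{conv}S\subset\bigcup_{y\in S}N(y)$ for every finite $S\subset C$, then $\bigcap_yN(y)\neq\emptyset$.
2. (Grothendieck [7]) A bounded set $S\subset\ell^\infty(W)$ is relatively weakly compact if and only if $\lim_k\lim_n\varphi_k(h_n)=\lim_n\lim_k\varphi_k(h_n)$ for all sequences $\varphi_k\in S$, $h_n\in W$ for which both iterated limits exist.

The next fact is classical (cf. [11]).

**Lemma 2.3.** *Let $g$ be a real convex function on an open convex subset of a Banach space. If $g$ has a real-valued Borel majorant, then $g$ is continuous.*

*Proof.* By Baire's theorem, $g\le n$ on a set $S$ that is comeager in some ball of centre $p$ and radius $\rho$. If $\|q-p\|<\rho/2$, then $S$ meets $2q-S$, so $g(q)\le n$. A convex function that is bounded above near one point is continuous on its open domain. □

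We extend this to boundary points. The series in the proof is the device familiar from the automatic continuity of positive functionals [13].

**Lemma 2.4.** *Let $f:C\to\mathbb R$ be convex with a real-valued Borel majorant, and let $x\in C$ satisfy*
$$\liminf_{s\downarrow0}f((1-s)x+sw)\ge f(x)\quad\forall w\in C.\tag{2.2}$$
*Then $f$ is lower semicontinuous at $x$ for the norm of $E$. Condition (2.2) always holds when $x\in\operatorname{icr}C$.*

*Proof.* Suppose that $|x_k-x|\to0$ and $f(x_k)\le\gamma$. Passing to a subsequence, write $x_k-x=4^{-k}(a_k-b_k)$ with $a_k,b_k\in K$. Put
$$w=\sum_{k\ge1}2^{-k}\frac{a_k+b_k}2,\qquad S\xi=\sum_{k\ge1}2^{-k}\xi_k\frac{a_k-b_k}2\quad(\xi\in c_0).$$
Then $w+S\xi\in K$ for $\|\xi\|_\infty\le1$. Fix $s\in(0,1)$. By Lemma 2.3, $g(\xi)=f((1-s)x+s(w+S\xi))$ is continuous on the open unit ball of $c_0$. Evaluating at $\xi^k=s^{-1}(1-s)2^{1-k}e_k\to0$ gives
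$$f((1-s)x+sw)=\lim_kf((1-s)x_k+sw)\le(1-s)\gamma+sf(w).$$
Now (2.2) yields $f(x)\le\gamma$. The last assertion holds because a convex function on a segment is continuous at its inner points. □

**Remark 2.5.** Conditions (B1)–(B3) alone are insufficient whenever $C$ contains two points $a\ne b$. Put $h=b-a$ and $m=(a+b)/2$. Let $g(x)=1$ if $\langle h,x-m\rangle>0$, and $g(x)=-1$ otherwise. Then $F(x,y)=g(x)\langle h,y-x\rangle$ satisfies (B1)–(B3). If $A=0$ and $z\in T_r^F(m)$, the choice $y=m$ in (1.1) forces $z=m$, whereas $F(m,b)<0$. Hence [14, Lemma 2.2] is false as printed.

## 3. Main Results

In Lemmas 3.1–3.4, $C$ is bounded and $\Phi:C\times C\to\mathbb R$ satisfies (B1)–(B3). Topological terms in these lemmas refer to $E$. The first is a variant of the usual KKM–Minty argument; compare [3, Theorem 14] and [5].

**Lemma 3.1.** *Let $E$ be reflexive and let $\Phi$ satisfy (H1). Let either $U=C$ or $U=\operatorname{icr}C\ne\emptyset$. If $\Phi(y,\cdot)$ is lower semicontinuous at $y$ for each $y\in U$, then $EP(\Phi)\neq\emptyset$. In particular, (H1) implies $EP(\Phi)\ne\emptyset$ when $\dim E<\infty$.*

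*Proof.* The closure $N(y)$ of $\{z\in C:\Phi(y,z)\le0\}$ is convex and weakly compact. For a convex combination $z=\sum\lambda_iy_i$,
$$\sum_i\lambda_i\Phi(y_i,z)\le\sum_{i,j}\lambda_i\lambda_j\Phi(y_i,y_j)\le0.$$
Lemma 2.2(1) therefore gives $z\in\bigcap_yN(y)$.

Let $y\in U$ and $0<t<1$, so that $y_t=(1-t)z+ty\in U$. Choose $z_k\to z$ with $\Phi(y_t,z_k)\le0$. Then
$$0\le\liminf_k\Phi(y_t,(1-t)z_k+ty)\le t\,\Phi(y_t,y).$$
By (H1), $\Phi(z,\cdot)\ge0$ on $U$. For $y\in C$ and $w\in U$, convexity now gives $0\le(1-s)\Phi(z,y)+s\Phi(z,w)$, and we let $s\downarrow0$.

In finite dimensions, take for $U$ the relative interior of $C$, on which convex functions are continuous. □

We turn to (H2). For $p\in C$ and $0\le\delta\le1$, put
$$V(p,\delta)=(1-\delta)p+\delta C,$$
and let $V(p,\delta)=C$ for $\delta>1$. These sets increase with $\delta$. Condition (H2) says that $\limsup_m\Phi(q_m,y)\le\Phi(q,y)$ whenever $q_m\in V(q,\delta_m)$ and $\delta_m\to0$. We shall also use the following observation. If $b_m\in C$, $\omega_m>0$, $\sum\omega_m\le1$ and $w=\sum\omega_mb_m$, then
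$$\omega_m(b_m-C)\subset w-C.\tag{3.1}$$

**Lemma 3.2.** *Let $\Phi$ satisfy (H2), let $z,y,w,p_m\in C$, and let $0<t<1$. Suppose that*
$$x_m\in V(p_m,\delta_m),\qquad z-p_m\in\varepsilon_m(w-C),$$
*where $\delta_m,\varepsilon_m>0$ tend to zero. Put*
$$q_m=(1-t)\frac{x_m+\varepsilon_mw}{1+\varepsilon_m}+ty.$$
*If $\limsup_m\Phi(q_m,x_m)\le\gamma$, then $t\,\Phi((1-t)z+ty,y)\ge-(1-t)\gamma$.*

*Proof.* Write $x_m=(1-\delta_m)p_m+\delta_mc_m$ and $p_m+\varepsilon_mw=z+\varepsilon_ma_m$, with $a_m,c_m\in C$. Then
$$x_m+\varepsilon_mw=(1-\delta_m)(z+\varepsilon_ma_m)+\delta_m(c_m+\varepsilon_mw).$$
Consequently $q_m\in V((1-t)z+ty,\delta_m+\varepsilon_m)$. By (B1) and (B3),
$$0\le\frac{1-t}{1+\varepsilon_m}\big(\Phi(q_m,x_m)+\varepsilon_m\Phi(q_m,w)\big)+t\,\Phi(q_m,y).$$
Take upper limits, applying (H2) with the fixed second arguments $w$ and $y$. □

Next we solve regularized problems on certain compact subsets of $C$. Let $\Delta$ be the set of functions $\lambda:\{0,1,2,\dots\}\times C\to[0,1]$ with total sum at most $1$. We call $j$ the *level* of the coordinate $(j,v)$. Define
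$$\pi\lambda=\sum_{j,v}\lambda(j,v)2^{-j}v\in C,\qquad\psi(\lambda)=\sum_{j,v}2^{-j}\lambda(j,v)^2\in[0,1].$$

A *plan* is a sequence $g=(P_0,P_1,\dots)$ of nonempty finite subsets of $C$. Put $\kappa(g)=1/\#P_0$. Let $\Delta(g)$ consist of the $\lambda\in\Delta$ supported on $\{(j,v):v\in P_j\}$. This set is compact for pointwise convergence. Its image $K(g)=\pi\Delta(g)$ is convex and contains $0$ and every $2^{-j}P_j$.

For a plan $h=(Q_j)$ and $n\ge1$, write $h\ge_ng$ if $Q_j=P_j$ for $j<n$ and $Q_j\supset P_j$ for $j\ge n$.

**Lemma 3.3.** *If $\Phi$ satisfies (H2), one can assign to each plan $g$ a point $z_g\in K(g)$ such that:*

1. *$\Phi(q,z_g)\le\kappa(g)$ for all $q\in K(g)$;*
2. *for every $\delta>0$ there are $n\ge1$ and $p\in C$ with $z_h\in V(p,\delta)$ for all $h\ge_ng$.*

*Proof.* Fix $g$, write $\kappa=\kappa(g)$, and set
$$\Psi(\lambda,\mu)=\Phi(\pi\lambda,\pi\mu)+\kappa(\psi(\mu)-\psi(\lambda)).$$
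Call a net $(\lambda^i)$ in $\Delta$ *adapted* if, for each $n$, eventually $\lambda^i(j,v)=0$ for all $j<n$ and $v\notin P_j$. Every adapted net has a subnet converging pointwise to an element of $\Delta(g)$.

**Step 1.** Let $\lambda^i\to\lambda$ be adapted. Then $\psi(\lambda^i)\to\psi(\lambda)$, since the levels $\ge n$ contribute at most $2^{-n}$. Put $p_n=\pi(\lambda|_{<n})$, where the restriction refers to levels. We claim that, for each $n\ge1$,
$$\pi\lambda^i\in V(p_n,2^{1-n})\quad\text{eventually}.\tag{3.2}$$

List the vectors $2^{-j}v$ with $j<n$, $v\in P_j$ as $v_1,\dots,v_k$. Denote their coefficients in $\lambda^i$ and $\lambda$ by $a_l^i$ and $a_l$. Set $v_0=0$, $a_0^i=1-\sum_{l\ge1}a^i_l$ and $a_0=1-\sum_{l\ge1}a_l$. Eventually $\pi\lambda^i$ is a convex combination
$$(1-2^{-n})a_0^iv_0+\sum_{l\ge1}a_l^iv_l+2^{-n}a^i_0c^i,\qquad c^i\in C.$$
The weight of each $v_l$ here is eventually at least $(1-2^{1-n})a_l$. Since $p_n=\sum_{l\ge0}a_lv_l$, this proves (3.2).

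**Step 2.** Suppose in addition that, for all $\mu,\nu\in\Delta(g)$,
$$\Psi(\lambda^i,\cdot)\ge0\ \text{ on }\operatorname{conv}\{\lambda^i,\mu,\nu\}\quad\text{eventually}.\tag{3.3}$$
We show that $\Psi(\lambda,\mu)\ge0$ for every $\mu\in\Delta(g)$.

Put $z=\pi\lambda$ and $y=\pi\mu$. Choose $n_m\uparrow\infty$ such that $\lambda|_{\ge n_m}$ has sum at most $4^{-m}$. Then
$$\nu=\sum_{m\ge1}2^m\lambda|_{\ge n_m}\in\Delta(g),$$
and $w=\pi\nu$ satisfies $z-p_{n_m}\in2^{-m}(w-C)$.

Since $g$ has only countably many coordinates, we can select from the net an adapted sequence $\lambda^{i_m}\to\lambda$ such that each term satisfies the inequality in (3.3) and $x_m=\pi\lambda^{i_m}\in V(p_{n_m},2^{1-n_m})$. For $0<t<1$, put
$$\xi_m=(1-t)\frac{\lambda^{i_m}+2^{-m}\nu}{1+2^{-m}}+t\mu,\qquad q_m=\pi\xi_m.$$
By (B2) and (3.3), $\Phi(q_m,x_m)\le\kappa(\psi(\xi_m)-\psi(\lambda^{i_m}))$. The sequence $(\xi_m)$ is adapted, so the right side tends to
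$$\kappa\big(\psi((1-t)\lambda+t\mu)-\psi(\lambda)\big)\le\kappa t(\psi(\mu)-\psi(\lambda)).$$
Lemma 3.2 gives $\Phi((1-t)z+ty,y)\ge-(1-t)\kappa(\psi(\mu)-\psi(\lambda))$. Letting $t\downarrow0$ yields $\Psi(\lambda,\mu)\ge0$.

**Step 3.** By the finite-dimensional case of Lemma 3.1, $\Psi$ has an equilibrium on the convex hull of each nonempty finite subset of $\Delta(g)$. These equilibria form an adapted net satisfying (3.3). Hence $\Psi$ has an equilibrium $\lambda^g$ on $\Delta(g)$.

It is unique. If $\lambda\ne\lambda'$ were equilibria with midpoint $\mu$, then (B1)–(B3) and the strict convexity of $\psi$ would give
$$0\le\Psi(\lambda,\mu)+\Psi(\lambda',\mu)\le\kappa\big(2\psi(\mu)-\psi(\lambda)-\psi(\lambda')\big)<0.$$

Put $z_g=\pi\lambda^g$. Assertion (1) follows from (B2) and $0\le\psi\le1$.

For (2), choose $k\ge1$ with $2^{1-k}\le\delta$ and put $p=\pi(\lambda^g|_{<k})$. Suppose that for every $n$ there is $h_n\ge_ng$ with $z_{h_n}\notin V(p,\delta)$. The sequence $(\lambda^{h_n})$ is adapted. It satisfies (3.3), because $\kappa(h_n)=\kappa$ and $\Delta(h_n)\supset\Delta(g)$. By Step 2 and uniqueness, a subsequence converges to $\lambda^g$. This contradicts (3.2). □

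We now pass from these compact sets to all of $C$. The combination of iterated weak limits with interlaced sequences is borrowed from Kalton's work on embeddings into reflexive spaces [10].

**Lemma 3.4.** *If $E$ is reflexive and $\Phi$ satisfies (H2), then $EP(\Phi)\neq\emptyset$.*

*Proof.* We may assume that $C\ne\{0\}$.

**Step 1: the candidate.** Call a finite sequence $\sigma=(P_0,\dots,P_{n-1})$, $n\ge1$, *settled* if there are a plan $g_\sigma$ beginning with $\sigma$ and a point $p_\sigma\in C$ such that
$$z_h\in V(p_\sigma,1/\#P_0)\quad\text{for all }h\ge_ng_\sigma.\tag{3.4}$$
Fix such $g_\sigma$ and $p_\sigma$ for each settled $\sigma$.

Let $\mathcal T$ be the tree of finite sequences with no settled proper initial segment. Its root, the empty sequence, is unsettled. By Lemma 3.3(2), every plan has a settled initial segment, so $\mathcal T$ has no infinite branch.

Define $u_\sigma\in C$ for $\sigma\in\mathcal T$ by well-founded recursion. If $\sigma$ is settled, put $u_\sigma=p_\sigma$. Otherwise all the children $(\sigma,P)$ belong to $\mathcal T$. Direct the sets $P$ by inclusion, and let $u_\sigma$ be a weak cluster point of the net $(u_{(\sigma,P)})_P$. By Mazur's theorem, for unsettled $\sigma$ and finite $R\subset C$,
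$$u_\sigma\in\overline{\operatorname{conv}}\{u_{(\sigma,P)}:P\supset R\},\tag{3.5}$$
with closure in the norm of $E$. We shall prove that $u=u_\emptyset$ is an equilibrium.

**Step 2: approximation.** We claim the following. *For each nonempty finite $R\subset C$ and each $\eta>0$, there are $N\ge1$ and $p,b\in C$ with $u-p\in\eta(b-C)$ and the following property. For every $c\in C$ there are $x\in V(p,1/\#R)$ and a convex set $L\subset C$ such that*
$$R\cup\{0,\,b,\,2^{-N}c,\,x/2\}\subset L,\qquad\Phi(q,x)\le1/\#R\quad\forall q\in L.\tag{3.6}$$

We construct finite sets $R_j\subset C$ and finite families $S_j$ of sequences of length $j$, with probability weights on each $S_j$. Every member of $S_j$ is either an unsettled node $\sigma\in\mathcal T$ or begins with a settled node $\sigma\in\mathcal T$. In both cases its *value* is $u_\sigma$. Let $\bar u_j$ be the weighted mean of the values. Start with $R_0=R$ and $S_0=\{\emptyset\}$, so that $\bar u_0=u$.

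To obtain $S_{j+1}$, treat the members of $S_j$ as follows.

- If a member begins with a settled node $\sigma\in\mathcal T$, append the entry $(g_\sigma)_j\cup R_j$.
- Replace every other member by finitely many children whose last entries contain $R_j$, and divide its weight among them.

By (3.5), this can be done with $|\bar u_j-\bar u_{j+1}|\le\eta4^{-j-1}$. Write
$$\bar u_j-\bar u_{j+1}=\eta4^{-j-1}(b_j-a_j),\qquad a_j,b_j\in K.$$
Let $R_{j+1}$ be the union of $\{b_j\}$ and the last entries of all members of $S_{j+1}$.

By König's lemma, there is $N$ such that every member of $S_N$ begins with a settled node. Put $p=\bar u_N$ and $b=\sum_{j<N}4^{-j-1}b_j$. Then $u-p\in\eta(b-C)$.

Given $c$, add it to $R_N$ and continue the construction indefinitely. No further branching occurs, so we obtain finitely many weighted plans $h_1,\dots,h_k$. Let $x$ be the weighted mean of the points $z_{h_i}$, and let $L=\bigcap_iK(h_i)$.

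By (3.4), $x\in V(p,1/\#R)$. The inequality in (3.6) follows from Lemma 3.3(1) and (B3). The set $L$ contains $0$ and every $2^{-j}R_j$. It therefore contains $R$, $2^{-N}c$ and $b=\sum_{j<N}2^{-j-1}(2^{-j-1}b_j)$. Finally, entry $j+1$ of each $h_i$ contains entry $j$ of each $h_l$. Thus $\frac12K(h_l)\subset L$ for all $l$, and $x/2\in L$. This proves the claim.

**Step 3: passage to the limit.** We show that
$$\Phi(\alpha u+(1-\alpha)y,\,y)\ge0\qquad\text{if }0<\alpha<\tfrac12\text{ and }y\in(1-2\alpha)C.\tag{3.7}$$

Write $y=(1-2\alpha)e$ with $e\in C$. For $m=1,2,\dots$ in turn, put
$$\omega_m=2^{-m-1-(N_1+\dots+N_{m-1})}.$$
Apply Step 2 with $\eta=\omega_m/m$ and a set $R$ of at least $m$ points containing $e,b^1,\dots,b^{m-1}$. Call the resulting objects $N_m,p_m,b^m$.

Set $w=\sum_m\omega_mb^m$. By (3.1), $u-p_m\in\frac1m(w-C)$. Also,
$$c_m=\sum_{i>m}2^{N_m+1}\omega_ib^i\in C.$$
Let $x_m\in V(p_m,1/m)$ and $L_m$ be supplied by the $m$th application of Step 2 for $c=c_m$. Since $\sum_i\omega_i\le\frac12$,
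$$w=\sum_{i\le m}\omega_ib^i+\tfrac12\,(2^{-N_m}c_m)\in L_m.$$

The set $L_m$ also contains $0$, $e$ and $x_m/2$. As $2\alpha+(1-\alpha)(1-2\alpha)\le1$, it contains
$$q_m=\alpha\,\frac{x_m+w/m}{1+1/m}+(1-\alpha)y.$$
Hence $\Phi(q_m,x_m)\le1/m$. Lemma 3.2 with $z=u$, $t=1-\alpha$ and $\gamma=0$ gives (3.7).

**Step 4: conclusion.** Let $0<\beta,s<1$ and $y\in(1-\beta)C$. Put
$$y'=(1-s)u+sy,\qquad\alpha=s\beta/2,\qquad q=\alpha u+(1-\alpha)y'.$$
Then $y'\in(1-2\alpha)C$, so $\Phi(q,y')\ge0$ by (3.7). The point $y'$ is a convex combination of $q=u+(1-\alpha)s(y-u)$ and $y$, with positive weights. Thus $\Phi(q,y)\ge0$ by (B1) and (B3). Letting $s\downarrow0$ gives $\Phi(u,y)\ge0$.

For arbitrary $y\in C$, it follows that $0\le(1-\beta)\Phi(u,y)+\beta\Phi(u,0)$. Let $\beta\downarrow0$. □

From now on, $C$ may be unbounded. The next lemma supplies the counterexamples.

**Lemma 3.5.** *Take $A=0$ in (1.1). In each case below, there is $F$ satisfying (B1)–(B3) and the stated conditions, with $EP(F)=\emptyset$.*

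1. *If $\dim E=\infty$: (A3) and (D) hold, and $T_r^F(x)=\emptyset$ for all $r$ and $x$.*
2. *If $E$ is not reflexive: (H2) and (D) hold, $F$ is Borel, and some $x^*\in C$ has $T_r^F(x^*)=\emptyset$ for all $r$.*
3. *If $\operatorname{icr}C=\emptyset$: (H1) holds, $-1\le F\le1$, every $F(x,\cdot)$ is Borel, and $T_r^F(x)=\emptyset$ for all $r$ and $x$.*

*Proof.* (1) Choose linearly independent $v_k\in K$ and a linear functional $f$ on $E$ with $f(v_k)=-k$. Put $F(x,y)=f(y)-f(x)$. At $y=v_k$, both $F(z,y)$ and the left side of (1.1) tend to $-\infty$.

(2) Let $W=\{h\in H:|\langle h,v\rangle|\le1\ \forall v\in K-K\}$. By the bipolar theorem, $E$ embeds isometrically in $\ell^\infty(W)$. The closed convex set $K$ is not weakly compact in $E$, since $K-K$ is not. By Lemma 2.2(2) and the symmetry of $W$, there are $x_k\in K$, $h_n\in W$ and $\theta\in\mathbb R$ with
$$\lim_k\lim_n\langle h_n,x_k\rangle<\theta<\lim_n\lim_k\langle h_n,x_k\rangle.$$
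We may assume that $x_k\rightharpoonup x^*$ in $H$. On $C$, define
$$f_0(x)=\limsup_n\langle h_n,x\rangle,\qquad f(x)=\max\{f_0(x),\theta\}+\|x-x^*\|.$$
The function $f$ is convex, Borel for $\|\cdot\|$ and Lipschitz for $|\cdot|$. Hence $F(x,y)=f(y)-f(x)$ satisfies the stated conditions.

Since $f_0(x^*)>\theta$, we have $f>\theta$ on $C$. Mazur's theorem in $H$ gives $y_k\in C$ with $\|y_k-x^*\|\to0$ and $f_0(y_k)\le\theta$. For every $z\in C$,
$$F(z,y_k)\to\theta-f(z)<0,\qquad\langle y_k-z,z-x^*\rangle\to-\|z-x^*\|^2.$$
Thus $z\notin EP(F)\cup T_r^F(x^*)$.

(3) Choose one point in each part of $C$, and let $a(x)$ be the point chosen in the part of $x$. Define
$$\tau_x(y)=\max\{\lambda\in[0,\tfrac12]:y\in\lambda a(x)+(1-\lambda)C\}.$$
The admissible pairs $(y,\lambda)$ form a closed convex set. So $\tau_x$ is concave and upper semicontinuous, and hence continuous on segments. It depends only on the part of $x$, and $\tau_x(y)>0$ exactly when $x\preceq y$. Put
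$$F(x,y)=\begin{cases}\max\Big\{-1,\dfrac{\tau_x(x)-\tau_x(y)}{\sqrt{\tau_x(x)}}\Big\},&y\preceq x,\\[2mm]-1,&x\prec y,\\0,&x,y\text{ incomparable}.\end{cases}$$
Clearly (B1) holds and $-1\le F\le1$. The sets $\{y:y\preceq x\}$ and $\{y:x\preceq y\}$ are $F_\sigma$, so $F(x,\cdot)$ is Borel.

For (B2), only the case $x\sim y$ needs checking. Assume $a=\tau_x(x)\le b=\tau_x(y)$. Then
$$F(y,x)=\frac{b-a}{\sqrt b}\le\min\Big\{1,\frac{b-a}{\sqrt a}\Big\}=-F(x,y).$$

For (B3), let $m=(1-t)y+ty'$ with $0<t<1$, and use (2.1).

- If $m\preceq x$, then $y,y'\preceq x$, and the concavity of $\tau_x$ applies.
- If $x\prec m$, then $F(x,m)=-1$ is the least possible value.
- Otherwise $F(x,m)=0$, and neither $x\preceq y$ nor $x\preceq y'$ holds. Hence $F(x,y),F(x,y')\ge0$.

For (H1), the points $x_t=(1-t)x+ty$, $0<t<1$, lie in a single part. Let $\tau$ be its function. Then
$$F(x_t,y)=\max\Big\{-1,\frac{\tau(x_t)-\tau(y)}{\sqrt{\tau(x_t)}}\Big\},\qquad\lim_{t\downarrow0}\tau(x_t)=\tau(x).$$
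If $y\preceq x$, then $\tau=\tau_x$. If $x\prec y$, then $\tau(x)=0<\tau(y)$. If $x,y$ are incomparable, then $\tau(x)=\tau(y)=0$. In all three cases $F(x_t,y)\to F(x,y)$.

Finally, let $z\in C$. Since $\operatorname{icr}C=\emptyset$, there is $b\not\preceq z$. The points $y_t=(1-t)z+tb$ satisfy $z\prec y_t$, so $F(z,y_t)=-1$. The remaining term in (1.1) is $O(t)$. Thus $z$ belongs to neither $EP(F)$ nor any $T_r^F(x)$. □

We can now answer the question of Section 1.

**Theorem 3.6.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Consider bifunctions on $C$ satisfying (B1)–(B3).*

- *(a) All those satisfying (H1) have resolvents if and only if $\dim E<\infty$. The same holds with (A3) in place of (H1).*
- *(b) All those satisfying (H1) and (M) have resolvents if and only if $E$ is reflexive and $\operatorname{icr}C\ne\emptyset$.*
- *(c) All those satisfying (H1), (M) and (D) have resolvents if and only if $E$ is reflexive.*
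- *(d) All those satisfying (H2) have resolvents if and only if $E$ is reflexive.*

*In (b) and (c), condition (M) may be replaced by Borel measurability of every $F(x,\cdot)$. For bounded $C$, all the equivalences remain true with "have resolvents" replaced by "have an equilibrium".*

*Proof.* Every necessity assertion follows from Lemma 3.5. For bounded $C$, the existence of equilibria follows from Lemma 3.1 in case (a), from Lemmas 2.4 and 3.1 in cases (b) and (c), and from Lemma 3.4 in case (d).

To obtain resolvents, fix $A,r,x$ and put
$$G(z,y)=F(z,y)+\langle Az,y-z\rangle,\qquad\Phi(z,y)=G(z,y)+\frac{\|y-x\|^2-\|z-x\|^2}{2r}.$$
Both bifunctions inherit the hypotheses on $F$. If $0\in\operatorname{icr}C$, then $0\in\operatorname{icr}C_R$. Hence $\Phi$ has an equilibrium $z_R$ on $C_R$ for each $R\ge1$.

There is $\delta\in(0,1)$ such that, whenever $\|z_R\|=R$, some $q\in K$ satisfies
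$$G(q,z_R)\ge-R/\delta.\tag{3.8}$$
In cases (a)–(c), $G(0,\cdot)$ is $E$-lower semicontinuous at $0$. Choose $\delta$ so that $G(0,\cdot)\ge-1$ on $\delta K$, and take $q=0$. In case (d), choose $\delta$ by (H2) so that $G(\cdot,0)\le1$ on $\delta K$, and take $q=\delta z_R/R$. In either case, (3.8) follows from the convexity of $G(q,\cdot)$ on $[0,z_R]$.

By (B2) and (3.8), $\|z_R\|=R$ implies
$$0\le\Phi(z_R,q)\le\frac R\delta+\frac{(1+\|x\|)^2-(R-\|x\|)^2}{2r},$$
which fails for large $R$. So $z=z_R$ satisfies $\|z\|<R$ for some $R$. For $y\in C$ and small $t>0$,
$$0\le\frac{\Phi(z,z+t(y-z))}t\le G(z,y)+\frac1r\langle y-z,z-x\rangle+\frac t{2r}\|y-z\|^2.$$
Letting $t\downarrow0$ gives $z\in T_r^F(x)$. □

**Corollary 3.7.** *Let $F$ and $C$ satisfy the conditions in one of the cases (a)–(d). Then $T_r^F$ is single-valued and firmly nonexpansive on $H$. Its fixed point set is the closed convex set*
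$$EP=\{z\in C:F(z,y)+\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
*Moreover, the set $\{(z,v)\in C\times H:F(z,y)\ge\langle v,y-z\rangle\ \forall y\in C\}$ is maximal monotone.*

*Proof.* Let $z\in T_r^F(x)$ and $z'\in T_r^F(x')$. Testing each inequality at the other point and adding gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$. The fixed points are read off from (1.1), and they form a closed convex set because $T_r^F$ is nonexpansive. The last assertion is Minty's theorem [12], applied with $A=0$ and $r=1$. □

**Corollary 3.8.** *For $i=1,2$, let $C_i\subset H_i$ be bounded, let $F_i$ and $C_i$ be as in Corollary 3.7, and let $A_i:C_i\to H_i$ be continuous and monotone. Let $B:H_1\to H_2$ be bounded and linear, and assume $\Omega=EP_1\cap B^{-1}(EP_2)\ne\emptyset$. Let $\gamma,r,s>0$ with $\gamma\|B\|^2<2$. Let $(\beta_n)$ and $(\gamma_n)$ be sequences of bounded variation in $(0,1)$ with*
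$$0<\lim\beta_n<1,\qquad\gamma_n\to0,\qquad\sum\gamma_n=\infty.$$
*Then, for $x_0\in C_1$, the iteration*
$$x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)T_r^{F_1}\big(x_n-\gamma B^*(I-T_s^{F_2})Bx_n\big)$$
*is well defined and converges strongly to the point of least norm in $\Omega$.*

*Proof.* This is Algorithm A of [14], in the resolvent form (3.1) of that paper. The proofs of [14, Lemmas 3.1, 3.2 and Theorem 3.3] use the bifunctions only through the properties established in Corollary 3.7. □

**Remark 3.9.** The three geometric classes in Theorem 3.6 are distinct.

- Sets with nonempty interior, images of the unit ball under bounded operators, and the unit ball of $\ell^p$ inside $\ell^2$, $1<p<2$, satisfy the condition in (b).
- The positive cone of $\ell^2$ and its intersection with the unit ball have $E=\ell^2$ and empty intrinsic core. They satisfy the condition in (c) and (d), but not that in (b).
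- The Hilbert cube $\{x\in\ell^2:|x_n|\le2^{-n}\}$ has $E\cong\ell^\infty$. Although it is norm compact, it satisfies none of the conditions.

**Remark 3.10.** Suppose that (H1) is replaced by (A3) in (b). Reflexivity of $E$ is still necessary, by Lemma 3.5(2), and it is still sufficient when $\operatorname{icr}C\ne\emptyset$. We have not determined whether a core point is then necessary. By (c) and (d), a counterexample with $E$ reflexive would have to violate both (D) and (H2).
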